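# FedLewis: Order-Optimal Use of Batch Similarity for Split Learning with Wide Cut Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In split learning, a client uploads the cut-layer activations of a mini-batch and a server runs the rest of the model. FedLite shortens this message by exploiting similarity within the batch. Its guarantee has an error floor, and it leaves open how much similarity can save. We determine the saving for every batch whose size $B$ is at most the activation dimension $d$, up to universal constants.

Suppose each example has its own loss, whose gradient is 1-Lipschitz in the activation. Let $\varepsilon$ be below a small constant times the mean activation norm. Estimating the mean gradient to accuracy $\varepsilon$, for all batches with the same inner products as $z_1,\dots,z_B$, takes

$$\Theta\Big(d\cdot\min_{p}\ \ln\det\Big(I+\frac1{B^2\varepsilon^2}\sum_{i=1}^B\frac{z_iz_i^\top}{p_i}\Big)\Big)$$

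expected up-link bits, where $p$ ranges over probability vectors. The same formula gives the total up-link cost of training a convex server-side model over the unit ball, on fixed activations, to excess loss $\varepsilon$.

A stateless client attains the bound with one efficiently computed message. The lower bound holds for interactive protocols that are told the inner products in advance, even if the client holds the server's model. The gradient estimate is unbiased, so smooth non-convex training with it has no error floor.

## 1 Introduction

Split learning lets small devices help train a large model. Each client evaluates the first few layers, and the server evaluates the rest (Vepakomma et al., 2018; Thapa et al., 2020). In exchange, every participating client uploads $B$ activation vectors in $\mathbb R^d$ at each iteration.

Wang et al. (2022a) proposed compressing these vectors jointly. Their method, FedLite, clusters pieces of the activations and uploads centroids and assignments. It builds a new codebook for every batch, because federated clients keep no state and hold different data. It reduces the activation traffic by up to $490\times$ in their experiments.

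**Limitations of existing guarantees.** The convergence bound for FedLite contains a non-vanishing term proportional to the squared quantization error. It also offers no benchmark against which to measure the method. It does not tell us which kind of similarity matters for learning, whether clustering captures it, or whether state and interaction would save more.

**Contributions.** Let $S$ clients hold $N=SB$ activations $Z=(z_i)$, and let $I_s$ index the batch of client $s$. Our results are governed by the quantity

$$\Phi(Z,\varepsilon)=\min_{p_i>0,\ \sum_ip_i=1}\ \sum_{s=1}^S\ln\det\Big(I+\frac1{N^2\varepsilon^2}\sum_{i\in I_s}\frac{z_iz_i^\top}{p_i}\Big).\tag{1}$$

It depends only on the inner products within each batch. Assuming that gradients are Lipschitz in the activation, we prove the following.

- **The optimal cost for each input.** For $B\le d$ and $\varepsilon$ small relative to the mean activation norm, the optimal up-link cost over all inputs with the given inner products is $\Theta(d\,\Phi)$, apart from $O(1)$ bits per client (Theorem 4). This holds both for one gradient and for the entire training of a convex server-side model on fixed activations.
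- **A stateless method that attains it.** FedLewis sends one message, knows nothing about the server-side model, and yields unbiased gradients (Theorem 1). It can also be applied to FedLite's residuals, which removes the error floor (Corollary 2).
- **A lower bound for all protocols.** Client memory, interaction, unlimited down-link traffic and cooperation between clients improve the worst-case cost by at most a constant factor (Theorem 3). The hard instance uses a different loss for each example. Proposition 5 gives a version for one client with a single shared loss, up to a logarithmic factor.

The restriction on $B$ is necessary: unless $B=O(d)$, no single protocol achieves $O(d\,\Phi)$ on all batches (Section 5). It holds in FedLite's image task ($B=20$, $d=9216$) and tag task ($B=100$, $d=2000$). As in FedLite's compression ratios, we count only the bits that describe activations.

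## 2 Background and Related Works

**Activation compression.** AQ-SGD compresses changes in activations and keeps a buffer for each example (Wang et al., 2022b). Clapping reduces this storage by keeping one batch across consecutive iterations (Kong et al., 2025). Low-rank structure is used by Li et al. (2026) and Janson et al. (2026). Wei et al. (2026) show that unbiased activations generally produce biased gradients after nonlinear operators. We know of no earlier result that matches an upper and a lower bound for the geometry of each batch.

**Communication lower bounds.** Suresh et al. (2017) and Mayekar and Tyagi (2020) study worst-case vectors in a ball. Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) bound the communication of optimization through the number of distinguishable solutions. Our proof ends with the same counting principle. The new part is a loss that makes the count large enough for every batch. Gopalan et al. (2025) study two-party estimation of a scalar expectation, in the worst case over the parties' distributions.

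**Sampling and debiasing.** Combining cluster representatives with sampled examples appears in Quiroz et al. (2019) and Axiotis et al. (2024), who count function evaluations rather than bits. Removing bias through a randomized telescoping sum is the multilevel Monte Carlo idea (Giles, 2008; Rhee and Glynn, 2015). Zukerman et al. (2025) apply it to gradient compression. Our correction step combines these two ideas.

**Lewis weights and transform coding.** Our weights are a ridge-regularized form of $\ell_1$ Lewis weights (Lewis, 1978). We compute them with the fixed-point iteration of Cohen and Peng (2015). Giving stronger principal directions more bits is classical transform coding. We round and encode vectors as in QSGD (Alistarh et al., 2017).

## 3 Baseline: the Best Protocol for a Given Similarity Structure

Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences. Matrix norms are operator norms. We assume that the mean norm $\bar z=\frac1N\sum_i\|z_i\|$ is positive. Zero activations are omitted from sums involving weights.

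**Two tasks.** The server has the labels, so the loss may differ between examples.

- **Gradient task.** The server holds 1-Lipschitz maps $g_i:\mathbb R^d\to\mathbb R^m$, for an arbitrary $m$. It must output $\hat g$ with $\mathbb E\|\hat g-\frac1N\sum_ig_i(z_i)\|^2\le\varepsilon^2$.
- **Training task.** The server holds losses $h_i(\theta;z)$ that are convex and continuously differentiable in $\theta$ on the closed unit ball of $\mathbb R^m$. Each map $z\mapsto\nabla_\theta h_i(\theta;z)$ is 1-Lipschitz. With $F(\theta)=\frac1N\sum_ih_i(\theta;z_i)$, it must output a point $\hat\theta$ of the ball with $\mathbb EF(\hat\theta)-\min F\le\varepsilon$.

Other Lipschitz constants and radii only rescale $\varepsilon$.

**Protocols.** A protocol may be randomized and use any number of rounds. Its cost is the expected number of bits that the server receives. The server chooses which client speaks, and messages are self-delimiting. Thus, once the losses and random coins are fixed, the concatenated up-link bits determine the output. Our lower bounds use only this property.

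**The benchmark.** The inputs with the same within-batch inner products as $Z$ form the class

$$\mathcal O(Z)=\{(U_sz_i)_{s\le S,\ i\in I_s}:\ U_1,\dots,U_S\text{ orthogonal}\}.$$

For either task, let $\mathrm{Opt}(Z,\varepsilon)$ be the infimum of the worst-case cost over protocols that reach accuracy $\varepsilon$ on all of $\mathcal O(Z)$ and for all admissible losses.

Such a protocol may be designed for $Z$. It receives every norm, within-batch distance and cluster assignment for free. The benchmark does not cover structure tied to particular coordinates, which product quantization can exploit. Section 4.3 explains how to combine the two.

## 4 Proposed Method: FedLewis

**Overview.** The client first sends a low-rank approximation of its batch, which gives each example an *anchor*. It then sends a few randomly chosen refinements, which we call *tickets*. The server computes gradients at the anchors and uses the tickets to cancel their bias.

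The client needs one parameter, a public resolution $\lambda>0$. We describe a single client and write $x_i=\lambda z_i$.

### 4.1 Forward Pass: Compressing Activations with Lewis Weights

For positive weights $w$, define

$$M_w=\sum_{i\in I_s}\frac{x_ix_i^\top}{w_i},\qquad \Psi_s=\min_{w>0}\Big\{\sum_{i\in I_s}w_i+\ln\det(I+M_w)\Big\}.\tag{2}$$

This is a form of (1) that each client can solve alone. The determinant pays for the anchors, and the sum of the weights pays for the tickets.

1. **Weights.** Start from $w_i=\|x_i\|$. Apply the simultaneous update
$$w_i\leftarrow\big(x_i^\top(I+M_w)^{-1}x_i\big)^{1/2}\tag{3}$$
a total of $\lceil\log_2\log_2(2+\sum_i\|x_i\|)\rceil$ times. Set $R=(I+M_w)^{-1/2}$ and $t_i=\|Rx_i\|$.
2. **Directions.** Let $v_1,\dots,v_k$ be orthonormal eigenvectors for the eigenvalues $r_j\le\frac12$ of $R$. Put $b_j=\lceil\log_2(1/r_j)\rceil$. Round each coordinate of $v_j$, independently and without bias, to an adjacent multiple of $2^{-b_j}/\sqrt d$. Send $k$, the $b_j$ and the rounded vectors $\hat v_j$.
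3. **Coefficients.** Skip this step if $k=0$. Let $\eta_i$ be the least element of $\{1/B,2/B,4/B,\dots\}$ that is at least $t_i$. Round $\alpha_{ij}=\langle x_i,v_j\rangle$ toward zero to a multiple $\hat\alpha_{ij}$ of $\eta_i/\sqrt k$. Send the $\eta_i$ and the $\hat\alpha_{ij}$.

Both sides now know the anchors $a_i=\sum_{j\le k}\hat\alpha_{ij}\hat v_j$. For $B\le d$, the computation can be done in the span of the batch. It takes $O(dB^2)$ arithmetic operations, one $B\times B$ inversion per update, and one $B\times B$ eigendecomposition.

### 4.2 Backward Pass: Exact Gradient Correction

For each nonzero residual $e_i=x_i-a_i$, let $\delta_i$ be the least integer power of two that is at least $\|e_i\|$. Put $z_i^0=a_i/\lambda$. For $\ell\ge1$, put $z_i^\ell=(a_i+e_i^\ell)/\lambda$, where $e_i^\ell$ is $e_i$ rounded coordinatewise toward zero to multiples of $\delta_i2^{-\ell}/\sqrt d$. Then

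$$\|z_i^\ell-z_i\|\le\delta_i2^{-\ell}/\lambda\qquad(\ell\ge0).\tag{4}$$

Independently for each $i$ and each $\ell\ge1$, the client sends a $\mathrm{Poisson}(\delta_i2^{-\ell})$ number of copies of the ticket $(i,\ell,\delta_i,e_i^\ell)$. Equivalently, it draws $\mathrm{Poisson}(\delta_i)$ tickets for example $i$ and gives them geometrically distributed levels. The tickets travel in the same message as the anchors.

The grids are nested, so a ticket determines both $z_i^\ell$ and $z_i^{\ell-1}$. Summing over all clients, the server forms

$$\hat g=\frac1N\Big[\sum_ig_i(z_i^0)+\sum_{\text{tickets}}\frac{g_i(z_i^\ell)-g_i(z_i^{\ell-1})}{\delta_i2^{-\ell}}\Big].\tag{5}$$

An example with zero residual has $z_i^0=z_i$ and no tickets.

The estimate is linear in each $g_i$. To train the client-side layers, the server therefore returns, for each example, the same combination of gradients with respect to the activation. The client backpropagates this vector as usual, and the down-link message keeps its usual size.

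### 4.3 Convergence Analysis

Write

$$\Psi=\sum_s\Psi_s,\qquad\varepsilon_\lambda=\frac{\sqrt\Psi}{\lambda N}.$$

**Theorem 1 (One message).** *For any $d$, $B$, $Z$ and $\lambda$, client $s$ sends at most $C((d+B)\Psi_s+1)$ bits in expectation. Moreover:*

*(a) For any 1-Lipschitz maps $g_i$, the estimate (5) is unbiased and has mean squared error at most $C\varepsilon_\lambda^2$.*

*(b) Given any $\varepsilon\ge C\varepsilon_\lambda$, the server can solve the training task to accuracy $\varepsilon$ from the same messages.*

Now consider end-to-end training, in which the activations change at every iteration. Let $J_i$ be the Jacobian of the client-side network at example $i$. The full gradient of that example is the value at $z_i$ of

$$g_i(z)=\big(\nabla_\theta h_i(\theta;z),\ J_i^\top\nabla_zh_i(\theta;z)\big).$$

We assume this map is $\Lambda$-Lipschitz. That follows from operator-norm bounds on the two second derivatives and the Jacobian that appear in FedLite's analysis.

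**Corollary 2 (No error floor).** *Let the possibly non-convex objective $F$ be $L_F$-smooth, with initial suboptimality at most $\Delta$. Suppose that the uncompressed mini-batch gradient is unbiased with variance at most $\sigma^2/(BS)$, that the maps above are $\Lambda$-Lipschitz, and that $\mathbb E\Psi\le S\psi$ at every iteration. Then $T$ steps of SGD with (5) and a suitable constant step size give*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_t\|^2\le\frac{2L_F\Delta}T+2v\sqrt{\frac{2L_F\Delta}T},\qquad v^2=\frac{\sigma^2}{BS}+\frac{C\Lambda^2\psi}{\lambda^2B^2S},$$

*where $\nabla F_t$ is the gradient at iterate $t$.*

**Combining with FedLite.** Suppose that $B\le d$ and that some quantizer has already delivered vectors $\tilde z_i$, with expected mean error at most $\kappa$ on each client. We can run FedLewis on the residuals $z_i-\tilde z_i$, because $g_i(\tilde z_i+\cdot)$ is still $\Lambda$-Lipschitz.

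Choosing $w_i=\|x_i\|$ in (2) gives $\mathbb E\Psi_s\le2\lambda B\kappa$. For any $L>0$, set $\lambda=L/(B\kappa)$. Then $O(dL+1)$ extra bits per client replace the bias by a variance of

$$O\big(\Lambda^2\kappa^2/(SL)\big),\tag{6}$$

whose effect in Corollary 2 vanishes as $T$ grows.

### 4.4 Optimality

**Theorem 3 (Lower bound).** *Let $d\ge2$, let $B$ be arbitrary, and suppose $\Psi\ge672$. There are linear 1-Lipschitz maps $g_i$ and a positive definite quadratic form $q$ such that every protocol of cost at most $c\,d\,\Psi$ on $\mathcal O(Z)$ has error at least $c\,\varepsilon_\lambda$ on some input in $\mathcal O(Z)$. This holds for the root mean squared error in the gradient task. It also holds for the expected excess loss in the training task with $h_i(\theta;z)=q(\theta)-\langle\theta,g_i(z)\rangle$.*

The losses are fixed before the protocol is chosen. The bound therefore applies even if the clients hold the whole model and pool their data.

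The difficulty in the proof is that a batch may spread over many directions, each too weak to matter alone. We build a loss that adds these directions coherently, in groups of total weight about one, while remaining Lipschitz. Each group then carries $\Omega(d)$ bits that the server has to learn.

**Theorem 4 (Optimal cost).** *Let $d\ge2$, $B\le d$ and $0<\varepsilon\le c\bar z$. For both tasks,*

$$c\,d\,\Phi(Z,\varepsilon)\ \le\ \mathrm{Opt}(Z,\varepsilon)\ \le\ C\big(d\,\Phi(Z,\varepsilon)+S\big).$$

*The lower bound holds for every $B$. FedLewis attains the upper bound for a suitable $\lambda$. Furthermore, for every $\lambda$, its cost is $O(d\,\Phi(Z,\varepsilon_\lambda)+S)$.*

By the last statement, $\lambda$ only selects a point on the optimal trade-off between bits and accuracy. The clients do not need to coordinate their budgets.

Most of the lower bound survives when all examples share one loss. For a single client, let $W$ be the sum of the optimal weights in (2), and let $M$ be the corresponding matrix.

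**Proposition 5 (A shared loss).** *Let $S=1$, $3B\le d$ and $W\ge81$. The conclusion of Theorem 3 holds with one nonlinear 1-Lipschitz map $g_i=g$ for all $i$, after $\Psi$ is replaced by $W$ in both the cost and $\varepsilon_\lambda$. Moreover, $W\ge\Psi/(2+\ln(1+\|M\|))$.*

## 5 Examples

We evaluate (1) for one client. The calculations are in Appendix C.

| Batch of unit vectors | $\Phi(Z,\varepsilon)$ |
|---|---|
| Identical | $\ln(1+\varepsilon^{-2})$ |
| Orthonormal | $B\ln(1+1/(B\varepsilon^2))$ |
| Circulant Gram matrix with eigenvalues $\Theta(Bj^{-\alpha})$, for fixed $\alpha>1$ and $B^{-\alpha/2}\le\varepsilon\le1$ | $\Theta(\varepsilon^{-2/\alpha})$ |
| Mean distance $\kappa$ from an $L$-dimensional subspace | at most $L\ln(1+\frac2{L\varepsilon^2})+\frac{2\kappa^2}{\varepsilon^2}$ |

**What similarity buys.** The last row includes every batch within mean distance $\kappa$ of $L$ centroids. Clustering whole vectors therefore exploits a special case of the relevant structure. For instance, points spread around a great circle cost only $O(d\log(1/\varepsilon))$ bits.

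**Reconstruction alone is not optimal.** Suppose a quantizer chooses $\tilde z_i$ independently of the losses, and the server uses $\frac1B\sum_ig_i(\tilde z_i)$. The choice $g_i(z)=\|z-z_i\|$ shows that accuracy $\varepsilon$ forces an expected mean reconstruction error of at most $\varepsilon$.

By (6), another $O(dB\varepsilon^2+1)$ bits would then give accuracy $B^{-1/2}$. On orthonormal batches with large $B$, Theorem 4 shows that this accuracy requires $\Omega(dB)$ bits in total. So for a small constant $\varepsilon$, the quantizer itself needs $\Omega(dB)$ bits on these batches, while FedLewis needs $O(d)$.

**Why the cut layer must be wide.** Let $B$ be large and $\varepsilon=B^{-1/2}$. Every batch of unit vectors has $\Phi\le d\ln(1+B/d)$. Now apply the lower bound of Theorem 4 with each example treated as its own client, recalling that clients may pool their data. It shows that a protocol valid for all batches of unit vectors costs $\Omega(dB)$ on one of them. No single protocol can therefore achieve $O(d\,\Phi)$ everywhere unless $B=O(d)$.

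## 6 Conclusion

For batches no larger than the cut layer, one log-determinant determines how many bits the inner products within a batch can save, up to constants. The answer is the same for one gradient and for convex training on fixed activations. One message from a stateless client attains it.

We have not optimized the constants or run experiments. The Lipschitz assumption excludes server-side models with discontinuous gradients, as does FedLite's analysis. The optimal total cost of non-convex training with changing activations is not determined here, nor is the exact order for a shared loss at high precision.

## Appendix A: Proofs of Theorem 1 and Corollary 2

### A.1 Preliminaries

**Lemma A.1.** *The minimum in (2) is attained at the unique fixed point $w^*$ of (3). With $M=M_{w^*}$, we have $w_i^*\le1$ and*

$$\sum_iw_i^*=\operatorname{tr}M(I+M)^{-1}\le\ln\det(I+M).\tag{7}$$

*Step 1 returns weights within a factor of 2 of $w^*$.*

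*Proof.* If two weight vectors agree within a factor $\beta\ge1$, then so do their matrices $I+M_w$ in the semidefinite order. Their images under (3) therefore agree within $\sqrt\beta$. Hence (3) is a $\frac12$-contraction in the complete metric $\max_i|\ln(w_i/w_i')|$, and it has a unique fixed point.

The objective in (2) tends to infinity when any weight tends to $0$ or $\infty$. Its partial derivatives are $1-x_i^\top(I+M_w)^{-1}x_i/w_i^2$. So a minimizer exists and equals the fixed point.

Since $M\succeq x_ix_i^\top/w_i^*$, the fixed-point equation gives $(w_i^*)^2\le w_i^*$. Dividing $(w_i^*)^2=x_i^\top(I+M)^{-1}x_i$ by $w_i^*$ and summing gives the equality in (7). The inequality follows from $\nu/(1+\nu)\le\ln(1+\nu)$.

Let $A=\sum_i\|x_i\|$. The initial weights satisfy $\|M_w\|\le A$, so the first update moves them by at most $\frac12\ln(1+A)$. Their distance from $w^*$ is thus at most $\ln(1+A)$. The prescribed number of halvings reduces this to at most $\ln2$. ∎

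An integer $y$ has a self-delimiting Elias code of length $O(\log(2+|y|))$. By Jensen's inequality, a vector $y\in\mathbb Z^d$ can then be encoded in

$$O\big(d\log(2+\|y\|/\sqrt d)\big)\text{ bits}.\tag{8}$$

### A.2 Main Proof

Fix a client $s$. The computed weights satisfy $M/2\preceq M_w\preceq2M$. Therefore

$$t_i\le\sqrt2\,w_i^*\le\sqrt2,\qquad\sum_it_i\le\sqrt2\,\Psi_s,\qquad\ln\det R^{-1}\le\tfrac12\ln\det(I+2M)\le\Psi_s.$$

Put $H=\sum_jb_j$. Since $1\le b_j\le2\log_2(1/r_j)$, we have $k\le H\le3\Psi_s$. In particular, $k\ge1$ implies $\Psi_s\ge\frac13$. Also $k\le B$, because $M_w$ has rank at most $B$.

**Cost of the anchors.** If $k=0$, the cost is $O(1)$. Suppose $k\ge1$. By (8), the directions and their headers cost $O(dH)$ bits.

We have $\eta_i\le2t_i+1/B$. Sending $\log_2(B\eta_i)$ in unary costs at most $B\eta_i$ bits, which sums to $O(B\Psi_s)$.

For the coefficients of example $i$, use $1/r_j\le2^{b_j}$, the bound $\sum_jr_j^2\alpha_{ij}^2\le t_i^2\le\eta_i^2$, and Jensen's inequality:

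$$\sum_j\log_2\Big(2+\frac{\sqrt k|\alpha_{ij}|}{\eta_i}\Big)\le H+\sum_j\log_2\Big(2+\frac{\sqrt k\,r_j|\alpha_{ij}|}{\eta_i}\Big)\le H+k\log_23.$$

The anchors thus cost $O((d+B)\Psi_s+1)$ bits in total.

**Size of the residuals.** If $k=0$, then $\|e_i\|=\|x_i\|\le2t_i$. Otherwise, write

$$e_i=\Big(x_i-\sum_j\alpha_{ij}v_j\Big)+\sum_j(\alpha_{ij}-\hat\alpha_{ij})v_j+\sum_j\hat\alpha_{ij}(v_j-\hat v_j).$$

The first term has norm at most $2t_i$, because the remaining eigenvalues of $R$ exceed $\frac12$. The second has norm at most $\eta_i$.

The vectors $v_j-\hat v_j$ are independent and centered, with norms at most $r_j$. Also $|\hat\alpha_{ij}|\le|\alpha_{ij}|$. So the third term has second moment at most $t_i^2$, and its norm never exceeds $\sqrt k\,t_i$.

Set $\delta_i=0$ for zero residuals. In both cases we obtain

$$\mathbb E\sum_{i\in I_s}\delta_i\le2\,\mathbb E\sum_{i\in I_s}\|e_i\|\le C\Psi_s,\qquad\|e_i\|\le9\sqrt B.\tag{9}$$

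**Cost of the tickets.** By (8), a ticket at level $\ell$ costs $O(d\ell+\log(2B)+|\log\delta_i|)$ bits. Given the anchors, the expected cost for example $i$ is therefore

$$O\big(\delta_i(d+\log(2B)+|\log\delta_i|)\big).$$

If $\delta_i\ge1$, then (9) gives $\log\delta_i=O(\log(2B))$. If $\delta_i<1$, then $\delta_i\log_2(1/\delta_i)\le\delta_i\log_2B+1/B$. Summing over $i$ and using (9) proves the communication bound.

**Part (a).** Condition on all the anchors. The expected contribution of the tickets of example $i$ is

$$\sum_{\ell\ge1}\big(g_i(z_i^\ell)-g_i(z_i^{\ell-1})\big)=g_i(z_i)-g_i(z_i^0),$$

where the series converges absolutely by (4). So $\hat g$ is unbiased.

By (4) again, each ticket contributes a vector of norm at most $3/(\lambda N)$ to $\hat g$. The counts are independent Poisson variables, so the conditional variance is at most

$$V=\frac9{\lambda^2N^2}\sum_i\delta_i.$$

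By (9), $\mathbb EV\le C\varepsilon_\lambda^2$.

**Part (b).** Condition on the anchors again. By (9), the server knows the following bound on $\|\nabla F\|$ over the ball:

$$G_0=\max_{\|\theta\|\le1}\Big\|\frac1N\sum_i\nabla_\theta h_i(\theta;z_i^0)\Big\|+\frac{9\sqrt B}\lambda.$$

It chooses an integer $T\ge2G_0^2/\varepsilon^2$ and assigns each ticket to an independent, uniformly random round in $\{1,\dots,T\}$. By Poisson splitting, different rounds receive independent collections of tickets, with rates $\delta_i2^{-\ell}/T$.

In round $t$, the server evaluates (5) for $g_i=\nabla_\theta h_i(\theta_t;\cdot)$. It uses only the tickets of that round and multiplies their contributions by $T$. Given the earlier rounds, the result $\hat g_t$ has mean $\nabla F(\theta_t)$ and second moment at most $G_0^2+TV$.

Start from $\theta_1=0$, and let $\theta_{t+1}$ be the projection of $\theta_t-\gamma\hat g_t$ onto the ball, with $\gamma=1/(\varepsilon T)$. For a minimizer $\theta^*$,

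$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\gamma\langle\hat g_t,\theta_t-\theta^*\rangle+\gamma^2\|\hat g_t\|^2.$$

Sum over $t$ and use convexity. The average iterate has conditional expected excess loss at most

$$\frac1{2\gamma T}+\frac\gamma2(G_0^2+TV)\le\frac{3\varepsilon}4+\frac V{2\varepsilon}.$$

When $\varepsilon\ge C\varepsilon_\lambda$, we have $\mathbb EV\le\varepsilon^2/2$, which finishes the proof. ∎

### A.3 Proof of Corollary 2

Given the mini-batches, the compression error is centered. By Theorem 1(a), the gradient estimate is therefore unbiased, with mean squared error at most $v^2$. For a step size $\gamma\le1/L_F$, smoothness gives

$$\mathbb EF_{t+1}\le\mathbb EF_t-\frac\gamma2\mathbb E\|\nabla F_t\|^2+\frac{L_F\gamma^2v^2}2.$$

Hence the average squared gradient norm is at most $2\Delta/(\gamma T)+L_F\gamma v^2$. Take $\gamma=\min\{1/L_F,\sqrt{2\Delta/(L_Fv^2T)}\}$. ∎

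## Appendix B: Proofs of Theorem 3 and Proposition 5

### B.1 Preliminaries

We use two standard facts. The unit sphere of $\mathbb R^n$ has a $\rho$-net with at most $(1+2/\rho)^n$ points. Also, under a centered Gaussian measure, a finite intersection of closed, convex, origin-symmetric sets has probability at least the product of their probabilities (Royen, 2014).

The next lemma is a familiar random construction, related to the Euclidean sections studied by Figiel et al. (1977).

**Lemma B.1.** *There are orthogonal $n\times n$ matrices $O_1,\dots,O_n$ with $\|\sum_ju_jO_j\|\le8\|u\|$ for all $u\in\mathbb R^n$.*

*Proof.* Choose the matrices independently from Haar measure. For unit vectors $a,b$, the variable $a^\top O_jb$ is distributed as one coordinate of a uniform unit vector. Its moment generating function is at most $e^{t^2/(2n)}$. Hence, for a unit vector $u$,

$$\Pr\Big(\sum_ju_j\,a^\top O_jb>4\Big)\le e^{-8n}.$$

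Since $13^3<e^8$, some choice of matrices keeps this trilinear form at most 4 on all triples from a $\frac16$-net. Its supremum $K$ over unit vectors then satisfies $K\le4+K/2$. ∎

The following lemma is the core of the lower bound.

**Lemma B.2.** *Let $D_s=\operatorname{diag}(\sigma_{s1},\dots,\sigma_{sn})\succeq0$ for $s\le S$, and suppose that $\Gamma=\sum_{s,j}\ln(1+\sigma_{sj})\ge56$. There exist*

- *linear maps $\mathcal T_s:\mathbb R^{n\times n}\to\mathbb R^m$ with $\|\mathcal T_s(xu^\top)\|\le\|x\|\|u\|$ for all $x,u$,*
- *jointly distributed random $n\times n$ matrices $G_s$ with $\|G_s\|\le1$, and*
- *a positive definite quadratic form $q_0$ on $\mathbb R^m$,*

*with the following properties. Put $y=\sum_s\mathcal T_s(G_sD_s)$ and $f(\theta)=q_0(\theta)-\langle\theta,y\rangle$. The minimizer of $f$ lies in the unit ball. If $\hat y$ or $\hat\theta$ is determined by coins independent of $(G_s)$ and a binary string of expected length at most $n\Gamma/32$, then, respectively,*

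$$\mathbb E\|\hat y-y\|^2\ge c\Gamma,\qquad\mathbb E\big[f(\hat\theta)-\min f\big]\ge c\sqrt\Gamma.$$

*Proof.* **Grouping the directions.** Make each pair $(s,j)$ with $\sigma_{sj}\ge1$ a group of its own. List the other pairs client by client. Cut this list greedily into consecutive groups whose values $\sigma_{sj}$ sum to a number in $[1,2)$. Discard the remainder, whose sum is below 1.

Let the groups be $A_1,\dots,A_K$, with sums $\mu_1,\dots,\mu_K\ge1$. Group $r$ contributes at most $2+\ln\mu_r$ to $\Gamma$, and the remainder contributes less than 1. Thus

$$\Gamma':=\sum_r(2+\ln\mu_r)\ge\Gamma-1\ge\Gamma/2,\qquad K\le\Gamma'/2.$$

Call a client *split* if its pairs meet at least two groups. A split client owns the first element of some group, so there are at most $K$ split clients.

**The maps.** Let $m=nK$, and write $Y_j$ for column $j$ of a matrix $Y$. Define block $r$ of $\mathcal T_s(Y)$ to be

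$$\frac18\sum_{j:(s,j)\in A_r}O_jY_j.$$

By Lemma B.1, block $r$ of $\mathcal T_s(xu^\top)$ has squared norm at most $\|x\|^2\sum_{j:(s,j)\in A_r}u_j^2$. Summing over $r$ gives the required bound.

**The random matrices.** Draw independent vectors $\xi_r\sim\mathcal N(0,I_n/n)$. Let column $j$ of $X_s$ be $O_j^\top\xi_r$ if $(s,j)\in A_r$, and zero if the pair was discarded. For unit vectors $a,u$,

$$a^\top X_su=\sum_r\Big\langle\sum_{j:(s,j)\in A_r}u_jO_ja,\ \xi_r\Big\rangle$$

is a centered Gaussian variable of variance at most $64/n$. It exceeds 32 with probability at most $e^{-8n}$. A union bound over two $\frac14$-nets gives

$$\Pr(\|X_s\|\le64)\ge1-81^ne^{-8n}\ge\tfrac12.$$

Markov's inequality gives $\Pr(\|\xi_r\|\le2)\ge\frac34$.

Let $E$ be the event that $\|\xi_r\|\le2$ for all $r$ and $\|X_s\|\le64$ for all split clients. It is an intersection of at most $2K$ symmetric convex sets, so $\Pr(E)\ge4^{-K}$. On $E$, every other client has $\|X_s\|\le16$ by Lemma B.1.

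Condition on $E$ and put $G_s=X_s/64$. Because $O_jO_j^\top=I$, the columns in each group add coherently. Block $r$ of $y$ is

$$y_r=\mu_r\xi_r/512.$$

**No fixed guess is close.** For a fixed $\zeta\in\mathbb R^m$, let $Q(\zeta)=\sum_r\mu_r\|\xi_r-\zeta_r\|^2$. Before conditioning, a Gaussian integral with $\beta=8e^2n$ gives

$$\mathbb Ee^{-\beta Q(\zeta)}\le\prod_r(1+2\beta\mu_r/n)^{-n/2}\le4^{-nK}e^{-n\Gamma'/2}.$$

Markov's inequality and $\Pr(E)\ge4^{-K}$ then yield

$$\Pr\Big(Q(\zeta)\le\frac{\Gamma'}{32e^2}\ \Big|\ E\Big)\le e^{-n\Gamma'/4}\le e^{-n\Gamma/8}.\tag{10}$$

**Counting messages.** Now let $\zeta$ be determined by the coins and the string, and put $b=n\Gamma/8\ge7$. For fixed coins, strings of length at most $b$ produce at most $2^{b+1}$ values of $\zeta$. By (10), the probability that any of these values has $Q(\zeta)\le\Gamma'/(32e^2)$ is at most $2(2/e)^b\le\frac14$.

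The string is longer than $b$ with probability at most $\frac14$. Hence

$$\mathbb EQ(\zeta)\ge\frac{\Gamma'}{64e^2}.\tag{11}$$

**The two errors.** For estimation, set $\zeta_r=512\,\hat y_r/\mu_r$. Since $\mu_r\ge1$, we have $\|\hat y-y\|^2\ge Q(\zeta)/512^2$, and (11) gives the first claim.

For training, let

$$q_0(\theta)=\frac{\sqrt K}{512}\sum_r\mu_r\|\theta_r\|^2.$$

The minimizer of $f$ has blocks $\xi_r/(2\sqrt K)$, so it lies in the unit ball on $E$. Completing the square gives

$$f(\hat\theta)-\min f=\frac{Q(2\sqrt K\,\hat\theta)}{2048\sqrt K}.$$

The second claim follows from (11) and $K\le\Gamma'/2$. ∎

### B.2 Main Proof

Let $M_s$ be the matrix of client $s$ at its optimal weights. Rotating a batch does not change $\mathcal O(Z)$. We may therefore assume that $M_s$ is diagonal, with entries $\nu_{s1}\ge\dots\ge\nu_{sd}$.

For $i\in I_s$, define

$$u_i=(I+M_s)^{-1/2}x_i/w_i^*,$$

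and put $u_i=0$ if $x_i=0$. The fixed-point equation gives $\|u_i\|\le1$. Moreover,

$$\sum_{i\in I_s}x_iu_i^\top=M_s(I+M_s)^{-1/2}=\operatorname{diag}(\sigma_{s1},\dots,\sigma_{sd}),\qquad\sigma_{sj}=\frac{\nu_{sj}}{\sqrt{1+\nu_{sj}}}.\tag{12}$$

Let $n=\lfloor d/2\rfloor\ge d/3$ and $D_s=\operatorname{diag}(\sigma_{s1},\dots,\sigma_{sn})$. The $\sigma_{sj}$ are non-increasing in $j$, and $1+\sigma_{sj}\ge\sqrt{1+\nu_{sj}}$. Together with (7), this gives

$$\Gamma\ge\frac16\sum_s\ln\det(I+M_s)\ge\frac\Psi{12}\ge56.$$

Apply Lemma B.2. Each $G_s$ is the upper left corner of the matrix

$$U_s=\begin{pmatrix}G_s&(I-G_sG_s^\top)^{1/2}\\(I-G_s^\top G_s)^{1/2}&-G_s^\top\end{pmatrix},$$

which is orthogonal (this is the standard Halmos dilation). Extend it by a diagonal entry 1 if $d$ is odd. The random input $(U_sz_i)$ belongs to $\mathcal O(Z)$.

Let $P:\mathbb R^d\to\mathbb R^n$ select the first $n$ coordinates. For $i\in I_s$, define

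$$g_i(z)=\mathcal T_s\big(Pz\,(Pu_i)^\top\big).$$

These maps are linear and 1-Lipschitz, and they do not depend on the random rotations. By (12),

$$\frac1N\sum_s\sum_{i\in I_s}g_i(U_sz_i)=\frac1{\lambda N}\sum_s\mathcal T_s(G_sD_s)=\frac y{\lambda N}.$$

With $q=q_0/(\lambda N)$, the training objective is $F=f/(\lambda N)$.

Consider a protocol of cost at most $d\Psi/1152\le n\Gamma/32$. By Lemma B.2, on this random input it has mean squared error at least $c\Psi/(\lambda N)^2$ in the gradient task, or expected excess loss at least $c\sqrt\Psi/(\lambda N)$ in the training task. Some fixed input does at least as badly as the average. ∎

### B.3 Proof of Proposition 5

Let $n=\lfloor d/3\rfloor\ge B$. Rotate the batch into $\mathbb R^n$ so that $M$ is diagonal, with entries $\nu_j$. Put $R=(I+M)^{-1/2}$ on $\mathbb R^n$.

The matrix $D=RMR$ has diagonal entries $\nu_j/(1+\nu_j)\le1$, and its trace is $W$ by (7). Hence $\Gamma\ge W\ln2\ge56$, and Lemma B.2 supplies $\mathcal T$, $G$ and $q_0$.

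The map $z\mapsto(GRz/2,\ z/2)$ is a contraction $Y:\mathbb R^n\to\mathbb R^{2n}$. Appending the block $(I-Y^\top Y)^{1/2}z$ makes it an isometry into $\mathbb R^{3n}\subseteq\mathbb R^d$. Let $(z_i')\in\mathcal O(Z)$ be the image of the batch.

Consider vectors whose first two blocks $(a,b)$ satisfy $\|a\|\le\|Rb\|$. On this set, define

$$g=\tfrac13\,\mathcal T(au^\top),\qquad u=Rb/\|Rb\|,$$

with $g=0$ when $b=0$. For two such vectors with $b,b'\ne0$, the bound $\|u-u'\|\le2\|R(b-b')\|/\|Rb'\|$ gives

$$\|\mathcal T(au^\top)-\mathcal T(a'u'^\top)\|\le\|a-a'\|+\|a'\|\,\|u-u'\|\le\|a-a'\|+2\|b-b'\|.$$

If $b'=0$, then $a'=0$ and the difference is at most $\|a\|$. So $g$ is 1-Lipschitz on this set. By Kirszbraun's theorem, it extends to a 1-Lipschitz map on $\mathbb R^d$. This map does not depend on $G$.

Since $w_i^*=\lambda\|Rz_i\|$, we have $\sum_ig(z_i')=\mathcal T(GD)/(6\lambda)$. The argument of Section B.2 now applies with $q=q_0/(6\lambda B)$.

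Finally, $\ln(1+\nu)\le\frac\nu{1+\nu}\big(1+\ln(1+\nu)\big)$. Summing over the eigenvalues and adding $W$ gives $\Psi\le(2+\ln(1+\|M\|))W$. ∎

## Appendix C: Proof of Theorem 4 and the Examples

### C.1 Preliminaries

Write $\Phi(\varepsilon)=\Phi(Z,\varepsilon)$. For $t\ge1$,

$$\Phi(\varepsilon)\le\Phi(\varepsilon/t)\le t^2\Phi(\varepsilon),\qquad\Phi(\varepsilon)\ge\ln(1+\bar z^2/\varepsilon^2).\tag{13}$$

The scaling bound follows from $\ln(1+t^2\nu)\le t^2\ln(1+\nu)$. For the last bound, use $\det(I+M)\ge1+\operatorname{tr}M$ and the Cauchy–Schwarz inequality $\sum_i\|z_i\|^2/p_i\ge(N\bar z)^2$.

### C.2 Main Proof

**Upper bound.** Let $p$ attain (1) at accuracy $\varepsilon'$, and take $\lambda=\sqrt{\Phi(\varepsilon')}/(N\varepsilon')$. Substituting $w=\Phi(\varepsilon')\,p$ into (2) gives $\Psi\le2\Phi(\varepsilon')$, and hence $\varepsilon_\lambda\le\sqrt2\,\varepsilon'$. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$. Theorem 1, (13) and $B\le d$ give the claim.

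**Lower bound.** Again let $p$ attain (1) at accuracy $\varepsilon'$, and write $I+M_s$ for the matrices that appear there. The objective diverges at the boundary of the simplex, so the minimizer is interior. The Lagrange conditions give a number $W>0$ with

$$\frac{z_i^\top(I+M_s)^{-1}z_i}{(N\varepsilon')^2p_i^2}=W\qquad\text{for all }s\text{ and }i\in I_s.$$

Multiplying by $p_i$ and summing gives

$$W=\sum_s\operatorname{tr}M_s(I+M_s)^{-1}\le\Phi(\varepsilon').$$

Set $\lambda=\sqrt W/(N\varepsilon')$ and $w=Wp$. For each client, $M_w=M_s$, and the weights are a fixed point of (3). Lemma A.1 therefore gives $\Psi=W+\Phi(\varepsilon')$. In particular, $\Psi\ge\Phi(\varepsilon')$ and $\varepsilon_\lambda\ge\varepsilon'$.

Let $c_1\le1$ be the constant in Theorem 3, and choose $\varepsilon'=2\varepsilon/c_1$. If $\varepsilon\le c\bar z$ for a small enough $c$, then (13) gives $\Psi\ge672$. By Theorem 3, a protocol of cost at most $c_1d\,\Phi(\varepsilon')$ has error at least $2\varepsilon$ on some input. Finally, (13) gives $\Phi(\varepsilon')\ge c_1^2\Phi(\varepsilon)/4$.

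**Arbitrary resolution.** Fix any $\lambda$, and let $p$ attain (1) at accuracy $\varepsilon_\lambda$. Substituting $w=\Psi p/2$ into (2) gives $\Psi\le\Psi/2+2\Phi(\varepsilon_\lambda)$. So $\Psi\le4\Phi(\varepsilon_\lambda)$, and Theorem 1 gives the last statement. ∎

### C.3 The Examples

By the Cauchy–Binet formula, each determinant in (1) is a nonnegative combination of products $\prod_{i\in J}p_i^{-1}$. These products are log-convex, so the objective is convex in $p$.

For a single batch with a circulant Gram matrix, averaging over cyclic shifts then shows that the uniform $p$ is optimal. Thus

$$\Phi=\sum_j\ln(1+\omega_j/\varepsilon^2),$$

where the $\omega_j$ are the eigenvalues of $\frac1B\sum_iz_iz_i^\top$. This gives the first three rows of the table. For any batch of unit vectors, the uniform $p$ and concavity of the logarithm give $\Phi\le d\ln(1+1/(d\varepsilon^2))$.

For the last row, let $\rho_i$ be the distance from $z_i$ to the subspace. Take

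$$p_i=\frac1{2B}+\frac{\rho_i}{2B\kappa},$$

or the uniform $p$ if $\kappa=0$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Split the matrix $I+M$ in (1) along the subspace and its orthogonal complement.

The first block of $M$ has dimension $L$ and trace at most $2/\varepsilon^2$, so it contributes at most $L\ln(1+2/(L\varepsilon^2))$. The second block contributes at most its trace, which is at most $2\kappa^2/\varepsilon^2$. ∎
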